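# A Trichotomy for Relational Syllogistics with Relative Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which extensions of the relational syllogistic can be handled by syllogism-like rules. Our fragments are given by finitely many sentence-forms and their negations. Terms may use *and*, *or*, *not* and nested relative clauses, but no schematic letter occurs twice in a form. We classify all such fragments that contain the relational syllogistic and can express *Everything is a p* and *Everything that rs some p is a q*. Rule systems are finite, and may use finitely many auxiliary sentence-forms. There are exactly three cases. Either a system without *reductio ad absurdum* derives all valid sequents of the fragment, and validity is PTime-complete; or *reductio* is necessary and sufficient, and validity is co-NPTime-complete; or no system suffices, and validity is PSpace-complete or ExpTime-complete. The case can be read off from the forms. No complexity-theoretic assumption is used.

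## 1 Introduction

De Morgan's sentence *He who kills a man kills an animal* departs from Aristotle twice over: it has a transitive verb, and its subject contains a relative clause. Pratt-Hartmann and Moss [15] determined how far syllogism-like rules can follow such departures in six languages. Their relational syllogistic $\mathcal R$ needs *reductio* only as a last step. The language $\mathcal R^*$, with relative clauses in subjects, needs it essentially unless PTime = NPTime. The relational languages with negated nouns, $\mathcal R^\dagger$ and $\mathcal R^{*\dagger}$, have no complete system at all. Computational complexity rises in step.

Is there a law behind these examples? Any law must respond to small changes of wording. Enlarge $\mathcal R$ by the two forms

$$\textit{Everything is a }p,\qquad \textit{Everything that }r\textit{s some }p\textit{ is a }q, \tag{1}$$

and then by just one of the following, always admitting the negations of sentences as well. We shall obtain four different complexities.

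| Added form | Rules | Validity |
|---|---|---|
| Every $p$ $r$s some non-$q$ | no *reductio* needed | PTime-complete |
| No $p$ $r$s every non-$q$ | *reductio* needed | co-NPTime-complete |
| Every $p$ $r$s every non-$q$ | none suffice | PSpace-complete |
| No $p$ $r$s any non-$q$ | none suffice | ExpTime-complete |

A law must also allow for the fact that enlarging a language can restore completeness [14]. We therefore let derivations pass through finitely many auxiliary sentence-forms, and require completeness for the original fragment. Our positive results use first-order auxiliary forms. Our negative results hold whatever the auxiliary forms mean.

This paper gives the law for all fragments that include $\mathcal R$ and can express (1). Their forms may have any Boolean structure and any depth of nesting. As in [15], every noun or verb position in a form is a separate slot. Three syntactic conditions determine both the proof theory and the complexity (Theorem 2.1). Section 3 constructs the rule systems. Section 4 shows that every failure of a condition lets the fragment express one of a few specific sentences. Sections 5–7 draw the consequences.

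## 2 Preliminaries

### 2.1 Fragments

**Syntax and semantics.** The *atoms* are the nouns $o,p,q,\dots$ and the verbs $r,s,\dots$. We let $t$ range over verbs $r$, of *sign* $+$, and negated verbs $\bar r$, of sign $-$. The *terms* are

$$e ::= p\mid \bar p\mid e\wedge e\mid e\vee e\mid \langle t\rangle e\mid [t]e .$$

A structure has a non-empty domain $A$. It interprets nouns as sets, verbs as binary relations, and the bar as complementation. The *diamond* $\langle t\rangle e$ denotes the things with some $t$-successor in $e$. The *box* $[t]e$ denotes the things all of whose $t$-successors are in $e$. We call $e$ their *body*. In the notation of [15], $\exists(p,t)$ is $\langle t\rangle p$ and $\forall(p,t)$ is $[\bar t]\bar p$. We write a term for its denotation when the structure is clear.

Every term $e$ has a complement $\bar e$, obtained by the usual dualities. The *sentences* are $\forall e$, saying that $e=A$, and $\exists e$, saying that $e\ne\emptyset$. Thus $\forall e$ and $\exists\bar e$ negate each other. We abbreviate $\forall(\bar e\vee f)$ to $e\sqsubseteq f$. An *absurdity* $\bot$ is a sentence $\exists(p\wedge\bar p)$.

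A *frame* is a term in which no atom occurs twice. A *fragment* $\mathcal F$ is given by finitely many frames $e$. Its *forms* are the corresponding sentences $\forall e$ and $\exists\bar e$. Its members are all their instances under substitutions of nouns for nouns and verbs for verbs. Substitutions may identify atoms. For example, $\mathcal R$ is given by

$$p\sqsubseteq q,\qquad p\sqsubseteq\bar q,\qquad p\sqsubseteq\langle t\rangle q,\qquad p\sqsubseteq[t]\bar q ,$$

with $t$ of either sign. The *validity problem* asks whether $\Theta\models\theta$, for finite $\Theta\cup\{\theta\}\subseteq\mathcal F$.

**Rich fragments.** We say that $\mathcal F$ *defines* a sentence $\theta$ if there is a finite $\Theta\subseteq\mathcal F$ with this property: an interpretation of the atoms of $\theta$ satisfies $\theta$ just in case it extends, on the same domain, to a model of $\Theta$. The other atoms of $\Theta$ are *private*, and are chosen afresh at each use. Instances of definable sentences are definable, and definitions can be composed.

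A fragment is *rich* if it includes $\mathcal R$ and defines the sentences (1), that is, $\forall p$ and $\langle r\rangle p\sqsubseteq q$. The fragments $\mathcal R^*$, $\mathcal R^\dagger$ and $\mathcal R^{*\dagger}$ are rich. Each contains the second sentence. The first is defined in $\mathcal R^\dagger$ by $\bar p\sqsubseteq p$, and in $\mathcal R^*$ by $o\sqsubseteq\bar o$ and $[\bar r]\bar o\sqsubseteq p$.

### 2.2 Calculi

A *finite language* $\mathcal L$ consists of the substitution instances of finitely many expressions. It has an involutive negation $\theta\mapsto\bar\theta$ which commutes with substitution. Each of its sentences has a truth-value in each structure, and negation reverses that value. We assume nothing else about the semantics.

A *rule* has finitely many antecedents and one consequent. It is *sound* if all its substitution instances preserve truth. As in [15], a *direct* derivation chains together instances of rules. An *indirect* derivation may also use *reductio* at any point, inferring $\theta$ and discharging $\bar\theta$ once an absurdity has been derived.

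A *direct calculus* for $\mathcal F$ is a finite set of sound rules, in some finite language $\mathcal L\supseteq\mathcal F$, in which every valid sequent of $\mathcal F$ has a direct derivation. An *indirect calculus* is defined likewise. Derivations are preserved by substitution. Hence we may confine a derivation to any set of atoms which contains a noun, a verb, and the atoms of the sequent.

### 2.3 The classification

The *components* of a term are its maximal subterms that are neither conjunctions nor disjunctions. Its *conjuncts* are its maximal subterms that are not conjunctions. With $r$ ranging over unnegated verbs, a term is

- *null* if it is built from terms $\bar p$ by $\wedge$, $\vee$ and $[r]$;
- *inert* if it is built from terms $\bar p$ by $\wedge$, $\vee$, $[r]$ and $\langle\bar r\rangle$;
- *negative* if it is built from terms $\bar p$ and arbitrary diamonds $\langle\bar r\rangle e$ by $\wedge$, $\vee$ and $[r]$.

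Null terms are inert, and inert terms are negative. A box is *weak* if its body is negative, and otherwise *strong*. A strong box is never negative. A *strong component* is a component that is a strong box. A *range box* is a strong box occurring as a conjunct of $e$ in a sentence $\forall e$.

An occurrence of a subterm in a sentence is *universal* if it lies in the body of a box, or if the sentence begins with $\forall$. Its *path* lists, from the outside inwards, the signs of the diamonds that lie between it and the nearest box above it. If there is no such box, we list all the diamonds above it.

The following conditions concern occurrences in the forms of $\mathcal F$, both $\forall e$ and $\exists\bar e$. We call $\mathcal F$ **tame** if:

- **(T1)** No universal disjunction with path in $+^*$ has two non-negative disjuncts.
- **(T2)** Every universal strong box with empty path is a range box.
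- **(T3)** If two strong boxes, in the same or different forms, have opposite signs, then neither is a range box, and they are not components of the two sides of a conjunction.

We call $\mathcal F$ **Horn** if no disjunction has two non-inert disjuncts, and every box of sign $-$ has an inert body.

We call $\mathcal F$ **linear** if:

- **(L1)** Every box of sign $+$ has a null body.
- **(L2)** No universal disjunction with path in $-^*$ has two non-null disjuncts.
- **(L3)** No universal disjunction with path in $-^*+^*$ has two non-negative disjuncts.

**Theorem 2.1.** *Let $\mathcal F$ be a rich fragment.*

1. *If $\mathcal F$ is tame and Horn, it has a direct calculus, and its validity problem is PTime-complete.*
2. *If $\mathcal F$ is tame but not Horn, it has an indirect calculus but no direct one, and its validity problem is co-NPTime-complete.*
3. *If $\mathcal F$ is not tame, it has no indirect calculus. Its validity problem is then PSpace-complete if $\mathcal F$ is linear, and ExpTime-complete otherwise.*

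## 3 Tame fragments: direct and indirect calculi

This section does not assume richness. We begin with a way of building models. Call a set of terms *saturated* if it contains no pair $p,\bar p$, contains both sides of each of its conjunctions, and contains a side of each of its disjunctions.

**Lemma 3.1.** *Let $(\Lambda_w)_{w\in W}$ be a non-empty family of saturated sets such that:*

1. *if $[r]e,[\bar r]f\in\Lambda_w$, then every $\Lambda_{w'}$ contains $e$ or $f$;*
2. *if $\langle t\rangle e\in\Lambda_w$, then some $\Lambda_{w'}$ contains $e$ and every $f$ with $[t]f\in\Lambda_w$.*

*Then there is a structure on $W\times\{+,-\}$ in which each $(w,\sigma)$ satisfies all of $\Lambda_w$.*

*Proof.* Say that $w$ *$t$-sees* $w'$ if $[t]f\in\Lambda_w$ always implies $f\in\Lambda_{w'}$. By condition 1, $w$ either $r$-sees or $\bar r$-sees $w'$. Let $(w,\sigma)$ satisfy $p$ just when $p\in\Lambda_w$. Let it bear $r$ to $(w',\tau)$ just when $w$ $r$-sees $w'$, and either $\tau=+$ or $w$ does not $\bar r$-see $w'$.

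Every $t$-edge then lies over a $t$-seeing pair. Conversely, if $w$ $t$-sees $w'$, each $(w,\sigma)$ has a $t$-edge to $(w',\tau)$, where $\tau$ is the sign of $t$. The claim follows by induction on terms. ∎

**Reduction.** Call a disjunction *open* if neither disjunct is negative, and a term *reduced* if it has no open disjunction. Suppose (T1) holds. Ascending from an open disjunction in a form, we pass only through $\wedge$, $\vee$ and $\langle r\rangle$ until we reach an operator $\langle\bar r\rangle$ or the initial $\exists$. Say that the disjunction *belongs* to that operator.

The operators passed distribute over $\vee$. Working from the inside out, we may therefore replace each $\langle\bar r\rangle e$ by the disjunction of all $\langle\bar r\rangle e'$, where $e'$ results from selecting one side of each open disjunction belonging to this operator. We treat an initial $\exists$ in the same way.

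Each form $\forall e$ thus becomes an equivalent $\forall e^*$. Each existential form becomes a disjunction of *alternatives* $\exists e_1,\dots,\exists e_n$. The process does not change whether a subterm is negative, and the new disjunctions have negative disjuncts. So all resulting terms are reduced. If $\mathcal F$ is Horn, nothing changes.

**Sets as individuals.** Given a structure and $X\subseteq A$, we define a statement $X:e$. If $c$ is a noun, a negated noun, a diamond or a box, put

$$X:c\iff\begin{cases}X\cap c\neq\emptyset&\text{if $c$ is negative,}\\ X\subseteq c&\text{otherwise.}\end{cases}$$

Extend this to $\wedge$ and $\vee$ by their truth-tables.

**Lemma 3.2.** *Let $X,Y\subseteq A$ be non-empty, and let all terms be reduced.*

(a) *If $X\subseteq e$, or if $e$ is negative and $X$ meets $e$, then $X:e$.*

(b) *Suppose $X:c$ for each $c$ in a set of boxes and diamonds, at most one of them negative. Then some $x\in X$ satisfies them all.*

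(c) *If $X:[r]e$ and $X:[\bar r]f$, then $e\cup f=A$. If $e\cup f=A$ and one of $e,f$ is negative, then $Y:e$ or $Y:f$.*

*Proof.* (a) If $e$ is negative and $x\in X\cap e$, then $X:c$ for every component $c$ of $e$ true of $x$. Hence $X:e$. The case $X\subseteq e$ follows by induction. A disjunction has a negative side, and $X$ either meets that side or is included in the other.

(b) All but at most one of the terms hold throughout $X$.

(c) By (b), some element satisfies both boxes, and every element is one of its $r$-successors or $\bar r$-successors. The second assertion follows from (a), as for disjunctions. ∎

**The auxiliary sentences.** Now let $\mathcal F$ be tame. Let $\mathcal T$ be the set of instances of subterms of its reduced forms, and let $m$ bound the number of components of such a term. Conditions (T2) and (T3) give:

- ($\alpha$) No body of a box in $\mathcal T$ has a strong component. The strong components of each $e^*$ are range boxes.
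- ($\beta$) The strong components of any one term in $\mathcal T$, together with all range boxes, have a single sign.

For ($\beta$), note that two strong components of a reduced term cannot lie on opposite sides of a disjunction.

There are three kinds of *node*. Each node denotes a set in every structure.

- The node $\top$ denotes $A$.
- For $e\in\mathcal T$, the node $(e)$ denotes $e$.
- Let $d=\langle t\rangle e\in\mathcal T$, and let $S$ be a list of at most $m$ strong boxes $[t]f\in\mathcal T$, all with this same $t$. The node $(d,S)$ denotes the set of those $y\in e$ that are $t$-successors of some element satisfying all of $S$.

In the last two cases, $e$ is the node's *own term*. For nodes $K$ and terms $e\in\mathcal T$, we add to $\mathcal F$ the sentences $\mathsf EK$, meaning that $K$ is non-empty, and $K:e$, together with their negations. The result is a finite language of first-order sentences.

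Consider the following clauses. In (C7)–(C9) we have $d=\langle t\rangle e$ and $L=(d,S)$, and $K:S$ abbreviates the list of all $K:b$ with $b\in S$.

- **(C1)** $\mathsf E\top$.
- **(C2)** $\theta\Rightarrow\mathsf E(e_1)\vee\dots\vee\mathsf E(e_n)$, if $\theta\in\mathcal F$ has alternatives $\exists e_1,\dots,\exists e_n$.
- **(C3)** $\mathsf EK\Rightarrow K:e$, if $e$ is the own term of $K$.
- **(C4)** $\theta,\ \mathsf EK\Rightarrow K:e^*$, if $\theta\in\mathcal F$ reduces to $\forall e^*$.
- **(C5)** $K:p,\ K:\bar p\Rightarrow\bot$; and $K:(e_1\wedge e_2)\Rightarrow K:e_i$; and $K:(e_1\vee e_2)\Rightarrow (K:e_1)\vee (K:e_2)$.
- **(C6)** $\mathsf EK,\ \mathsf EK',\ K:[r]e,\ K:[\bar r]f\Rightarrow (K':e)\vee (K':f)$, unless both boxes are strong.
- **(C7)** $\mathsf EK,\ K:d,\ K:S\Rightarrow\mathsf EL$.
- **(C8)** $\mathsf EK,\ K:d,\ K:S,\ K:[t]f\Rightarrow L:f$, if $[t]f$ is weak or belongs to $S$.
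- **(C9)** $\theta,\ \mathsf EL\Rightarrow L:f$, if $[t]f$ is a range box of the reduction of $\theta\in\mathcal F$.

There is one exception. If $\mathcal F$ is Horn and $d=\langle\bar r\rangle e$ is inert, we replace (C7) and (C8) for $d$ by

- **(C10)** $\mathsf EK,\ K:d\Rightarrow\top:e$; and $\mathsf EK,\ K:d,\ K:[\bar r]f\Rightarrow\top:f$.

These clauses are the instances of finitely many schemas.

**Lemma 3.3.** *All the clauses are valid.*

*Proof.* (C1), (C2) and (C5) are immediate. Lemma 3.2(a) gives (C3) and (C4). It also gives (C9), since there $L\subseteq f$. Lemma 3.2(c) gives (C6).

In (C7), (C8) and (C10), at most one of the terms attributed to $K$ is negative. It can only be $[t]f$ if $t$ has sign $+$, and only $d$ if $t$ has sign $-$. So some $x\in K$ satisfies them all. Let $y\in e$ be a $t$-successor of $x$. Then $y\in L$, which proves (C7). In (C8), either $f$ is negative and $y\in L\cap f$, or $[t]f\in S$ and $L\subseteq f$. In (C10), $e$ and $f$ are inert, hence negative, and contain $y$. In each case Lemma 3.2(a) applies. ∎

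**Lemma 3.4.** *Let $\Theta\subseteq\mathcal F$ be finite. Regard the sentences occurring in the clauses as propositional variables. If some assignment satisfies $\Theta$ and all clauses over the atoms of $\Theta$, then $\Theta$ has a model.*

*Proof.* We work over the atoms of $\Theta$. Let $W$ consist of the nodes $K$ with $\mathsf EK$ true. It is non-empty by (C1). Call a strong box *licensed* at $K$ if it is a component of the own term of $K$, or a range box of the reduction of a member of $\Theta$. Let $\Lambda_K$ consist of those $e\in\mathcal T$ for which $K:e$ is true and all strong components of $e$ are licensed at $K$. By (C5), $\Lambda_K$ is saturated. By ($\alpha$), licensing places no restriction on bodies of boxes.

By ($\beta$), the boxes licensed at $K$ have one sign. So (C6) gives condition 1 of Lemma 3.1.

For condition 2, let $d=\langle t\rangle e\in\Lambda_K$. In the exceptional case, (C10) shows that $\top$ is a witness. Otherwise, let $S$ list the strong boxes $[t]f\in\Lambda_K$ that are components of the own term of $K$, and put $L=(d,S)$. Then $L\in W$ by (C7), and $e\in\Lambda_L$ by (C3). Any $[t]f\in\Lambda_K$ is weak, or in $S$, or a range box from $\Theta$. So $f\in\Lambda_L$ by (C8) or (C9).

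The structure given by Lemma 3.1 satisfies the universal members of $\Theta$, by (C4) and ($\alpha$). It satisfies the existential members by (C2) and (C3). ∎

**Theorem 3.5.** *Every tame fragment has an indirect calculus, and its validity problem is in co-NPTime. If it is also Horn, it has a direct calculus, and its validity problem is in PTime.*

*Proof.* By compactness we need only consider finite sets of premises. By Lemmas 3.3 and 3.4, $\Theta$ is satisfiable exactly when it is propositionally consistent with polynomially many clauses. This gives the first complexity bound.

Turn each clause into the rule that infers $\bot$ from its antecedents and the negations of its conclusions. Suppose that no absurdity is indirectly derivable from $\Theta$. Lindenbaum's argument, as in [15], extends $\Theta$ to a set with the same property which contains each sentence or its negation. Membership in that set is an assignment satisfying the clauses. So $\Theta$ is satisfiable. Applied to $\Theta\cup\{\bar\theta\}$, this yields completeness.

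Now let $\mathcal F$ be Horn. For inert $e$, take the negation of $K:e$ as the propositional variable, in place of $K:e$. The positive literals of a clause are now its antecedents $K:e$ with $e$ inert, and its conclusions not of that kind (we do not count $\bot$). We claim that each clause has at most one.

This is clear for (C1)–(C4), (C7), (C9) and (C10). Here we use that $n=1$ in (C2), that $d$ and the members of $S$ are not inert in (C7), and that $e$ and $f$ are inert in (C10). For (C5), a conjunction or disjunction is inert just when both sides are, and every disjunction has an inert side. For (C6) and (C8), a box of sign $+$ is inert just when its body is, so box and body together contribute one positive literal. A box of sign $-$ is not inert and has an inert body, so they contribute none.

The clauses are therefore Horn, which gives the PTime bound. Read them as rules in the usual way. If $\bot$ is not directly derivable from $\Theta$, then making exactly the derivable variables true satisfies every clause. Thus every unsatisfiable set has a direct refutation.

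Finally, add sentences $\theta\,|\,\psi$, meaning "$\theta$ or $\psi$", and their negations, for $\theta\in\mathcal F$ and $\psi$ in the language so far. Add the axiom $\theta\,|\,\bar\theta$, the rules from $\psi$ to $\theta\,|\,\psi$ and from $\theta\,|\,\bot$ to $\theta$, and each earlier rule with "$\theta\,|$" prefixed throughout. A direct refutation of $\Theta\cup\{\bar\theta\}$ then becomes a direct derivation of $\theta$ from $\Theta$. ∎

## 4 Rich fragments: definable sentences

From now on $\mathcal F$ is rich. We write $1$ for a private noun forced to denote $A$, and $0$ for its complement. The letter $Q$ stands for $\forall$ or $\exists$.

We can force any noun to be empty or to be $A$. We can force any $t$ to be the total relation, by $1\sqsubseteq[\bar t]0$. Hence we can force any frame to denote $A$, or to denote $\emptyset$, on any domain. To do so, make the relation in each modal operator total, and give every $p$ or $\bar p$ in the frame the desired value. This is where we use that no atom occurs twice.

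**Lemma 4.1.** *Suppose $\mathcal F$ defines $\theta$. Let $f$ be a subterm of $\theta$ which is a frame and whose atoms occur nowhere else in $\theta$. Then $\mathcal F$ defines the result of replacing $f$ as follows, all new atoms being fresh:*

(a) *by $g$ or by $h$, if $f$ is $g\wedge h$ or $g\vee h$;*

(b) *by $\bar p$;*

(c) *by $p$, if $f$ is not negative;*

(d) *by $p'\vee q'$, if $f=\langle r\rangle(p\vee q)$;*

(e) *by $\langle\bar u\rangle1$, if $f$ is not negative or has a component $\langle\bar r\rangle g$.*

*Proof.* For (a), force the discarded side to be $A$ or $\emptyset$, as appropriate. We call this *pruning*.

Terms are monotone in their subterms. So, to replace $f$ by $f'$, it suffices to add definable sentences which imply $f\subseteq f'$, and which can be satisfied with $f=f'$ under any interpretation of the atoms of $f'$. For (b) and (c), first prune $f$ to a component, chosen non-negative in case (c). If it is already a noun, negated or not as required, just rename it. If in case (c) it is $[r]g$, then $g$ is not negative, and by induction we may replace $g$ by a noun $q$. The following table covers what remains of (b)–(d).

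| $f$ | $f'$ | Added | Equality holds when |
|---|---|---|---|
| $q$ | $\bar p$ | $q\sqsubseteq\bar p$ | $q=\bar p$ |
| $\langle t\rangle g$ | $\bar p$ | $g=A$, $\ p\sqsubseteq[t]0$ | $t=\bar p\times A$ |
| $[t]g$ | $\bar p$ | $g=\emptyset$, $\ p\sqsubseteq\langle t\rangle1$ | $t=p\times A$ |
| $\langle r\rangle g$ | $p$ | $g=A$, $\ \langle r\rangle1\sqsubseteq p$ | $r=p\times A$ |
| $[\bar r]g$ | $p$ | $g=\emptyset$, $\ \langle r\rangle1\sqsubseteq p$ | $r=p\times A$ |
| $[r]q$ | $p$ | $1\sqsubseteq\langle r\rangle1$, $\ \langle r\rangle q\sqsubseteq p$ | $r=\mathrm{id}$, $q=p$ |
| $\langle r\rangle(p\vee q)$ | $p'\vee q'$ | $\langle r\rangle p\sqsubseteq p'$, $\ \langle r\rangle q\sqsubseteq q'$ | $r=\mathrm{id}$, $p=p'$, $q=q'$ |

For (e), either apply (c) and add $p\sqsubseteq\langle\bar u\rangle1$, or prune to $\langle\bar r\rangle g$ and force $g=A$. ∎

**Lemma 4.2.** *Let $f$ occur in a form of $\mathcal F$.*

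(a) *$\mathcal F$ defines $Qf$ for some $Q$.*

(b) *If the occurrence is universal, $\mathcal F$ defines $\forall\langle t_1\rangle\cdots\langle t_j\rangle f$, where the signs of $t_1,\dots,t_j$ spell its path.*

(c) *If $f$ is the body of a box, $\mathcal F$ defines $p\sqsubseteq f$, for fresh $p$.*

*Proof.* Prune every connective above $f$. This leaves $QM_1\cdots M_nf$, where the $M_i$ are modal operators. If the relation in $M$ is total, then $QMg$ is equivalent to $\forall g$ when $M$ is a box, and to $\exists g$ when $M$ is a diamond. Removing all the $M_i$ in this way gives (a). Removing them up to and including the last box, if any, gives (b).

For (c), apply (a) to the box $[t]f$, and add $1\sqsubseteq[\bar t]\bar p$. Every $p$ is then a $t$-successor of everything, so $p\subseteq f$. Conversely, take $t=A\times p$. ∎

Let $P_+$ be the sentence $p\sqsubseteq[r]q$, and let $P_-$ be $p\sqsubseteq[\bar r]q$.

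**Lemma 4.3.** *If $\mathcal F$ is not tame, it defines $P_+$ or $P_-$.*

*Proof.* Note first that $\forall(q\vee o)$ and $p\sqsubseteq[r]\bar o$ together define $P_+$. So it is enough to define $\forall(p\vee q)$.

If (T1) fails, Lemmas 4.2(b) and 4.1(c) give $\forall\langle r_1\rangle\cdots\langle r_j\rangle(p\vee q)$. Lemma 4.1(d) removes the diamonds.

If (T2) fails, some strong box $b$ is a component of the body of a box, or is a component lying within a disjunction in a form $\forall e$. We obtain $p\sqsubseteq b$ by pruning, together with Lemma 4.2(c) in the first case and Lemma 4.1(b) in the second. Lemma 4.1(c) replaces the body of $b$ by $q$.

If (T3) fails, we obtain in the same way either $Q([r]p\wedge[\bar s]q)$, or two sentences $Q[r]p$ and $Q'[\bar s]q$, at least one of them universal. Identify $s$ with $r$. Some element then satisfies both boxes, so $p\cup q=A$. Conversely, if $p\cup q=A$, take $r=A\times p$. Thus $\forall(p\vee q)$ is defined. ∎

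**Lemma 4.4.** *If $\mathcal F$ defines $P_-$ and is not linear, then for some $j\geq0$ it defines*

$$\forall\langle\bar z_1\rangle\cdots\langle\bar z_j\rangle\big(\langle\bar u_1\rangle1\vee\langle\bar u_2\rangle1\big).\tag{2}$$

*Proof.* Suppose (L1) fails, and take an innermost offending box. Its body has a non-null component which is not a box of sign $+$. So Lemmas 4.2(a) and 4.1(e) give $Q[r]\langle\bar u_1\rangle1$. Add $1\sqsubseteq[\bar r]q$ and $q\sqsubseteq\langle\bar u_2\rangle1$. As in the previous proof, this defines (2) with $j=0$.

If (L1) holds, Lemma 4.1(e) applies to every non-null subterm. A failure of (L2) therefore gives (2), by Lemma 4.2(b). A failure of (L3) gives (2) by Lemma 4.2(b), followed by parts (c), (d) and (e) of Lemma 4.1. ∎

## 5 Non-Horn fragments: no direct calculi

**Lemma 5.1.** *If $\mathcal F$ is not Horn, there is a finite set $\mathrm{Or}(p,q)\subseteq\mathcal F$ which implies $p\cup q\neq\emptyset$. Moreover, on a one-element domain, every interpretation of $p,q$ with $p\cup q\ne\emptyset$ extends to a model of it.*

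*Proof.* A non-inert subterm can be replaced by $Mp$, for some string $M$ of modal operators. If the subterm is not negative, use Lemma 4.1(c). Otherwise it has a component $[r]g$ or $\langle\bar r\rangle g$ with $g$ not inert, and we prune and use induction.

Hence $\mathcal F$ defines $Q(Mp\vee M'q)$ or $Q[\bar r]Mp$. Force the relations in $M$ and $M'$ to be total. Then $Mp$ is non-empty only if $p$ is, and equals $p$ on a one-element domain; likewise for $M'q$. This settles the first case.

In the second case, add $\langle r\rangle1\sqsubseteq q$. An element of $[\bar r]Mp$ either bears $r$ to itself, and so lies in $q$, or else lies in $Mp$. On a one-element domain, make $r$ non-empty just when $q$ is. ∎

We use a standard lower bound. For every $k$ there are an unsatisfiable 3-CNF $\Phi$ and a non-empty family $\mathcal H$ of partial assignments, each to at most $k$ variables, such that:

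- no member of $\mathcal H$ falsifies a clause;
- $\mathcal H$ is closed under restriction;
- every member defined on fewer than $k$ variables extends within $\mathcal H$ to any further variable.

This is the resolution-width lower bound of Ben-Sasson and Wigderson [3], in the form given by Atserias and Dalmau [1].

**Theorem 5.2.** *The validity problem of every rich fragment is PTime-hard. If the fragment is not Horn, the problem is co-NPTime-hard, and the fragment has no direct calculus.*

*Proof.* Read a noun as true when it is non-empty. The sentences $p\sqsubseteq[\bar r]\bar q$ and $\langle r\rangle q\sqsubseteq o$ imply that $o$ is true if $p$ and $q$ are. On a one-element domain they impose nothing further on the nouns: take $r=p\times q$. Truth and falsity of a noun can be asserted in $\mathcal R$. So we can express propositional Horn clauses, which gives PTime-hardness.

Suppose that $\mathcal F$ is not Horn, and let $\Phi$ be a 3-CNF. Take a noun $p_\ell$ for each literal $\ell$. Let $\Theta_\Phi$ contain $\mathrm{Or}(p_x,p_{\neg x})$ for every variable $x$. For every clause $\ell_1\vee\ell_2\vee\ell_3$, let it also say that $p_{\neg\ell_1},p_{\neg\ell_2},p_{\neg\ell_3}$ are not all true.

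A model of $\Theta_\Phi$ yields a solution of $\Phi$, making $x$ true just when $p_x$ is. A solution yields a one-element model. This proves co-NPTime-hardness.

We may choose these one-element models locally. Give each atom a *support*: the variable, or the variables of the clause, for which it was introduced. The value of the atom can be taken to depend only on the assignment to its support.

Suppose there is a direct calculus, in which each sentence and each rule has at most $n$ atoms. Choose $\Phi$ and $\mathcal H$ for $k=3n+3$. The support of a sentence is the union of the supports of its atoms. Fix a one-element structure $\mathfrak U$ with an empty and a full noun, and an empty and a full verb. If $h\in\mathcal H$ covers the support of $\theta$, let $\theta^h$ be the result of replacing each atom by the empty or full atom, according to its value under $h$.

We claim that $\mathfrak U\models\theta^h$ for every $\theta$ directly derivable from $\Theta_\Phi$ over its atoms, and every such $h$. We may first restrict $h$ to the support of $\theta$. If $\theta$ is a premise, extend $h$ within $\mathcal H$ to the variable or clause for which $\theta$ was introduced. The claim then holds by construction. If $\theta$ is obtained by a rule, extend $h$ to the supports of the antecedents. The induction hypothesis and the soundness of the substituted rule give the claim.

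Absurdities remain false under substitution. So the valid sequent $\Theta_\Phi\models\bot$ is not derivable, a contradiction. ∎

The proof also excludes systems that use *reductio* only as a last step.

## 6 Non-tame fragments: no indirect calculi

Let $\mathcal F$ be rich and not tame. By Lemma 4.3 it defines $P_\sigma$ for some sign $\sigma$. In this section all modal operators carry that sign, which we suppress. We say "$p$ *passes to* $q$ along $v$" for $p\sqsubseteq[v]q$, and "$p$ *enables* $v$" for $p\sqsubseteq\langle v\rangle1$.

**Starting on the proof.** Let $M$ be a Turing machine, possibly nondeterministic, with initial state $q_0$ and accepting state $q_f$. It starts at the left end of a blank one-way tape, and never moves off that end. Let $I$ be a finite linear order. Below, $h<i<j$ range over $I$.

The following nouns are called *tokens*:

- $H(q,i)$: the head is at $i$, in state $q$;
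- $C(a,h,i,j)$: cell $i$ holds the symbol $a$, and has neighbours $h$ and $j$;
- $B(h,i)$: the next cell to be built is $i$, with left neighbour $h$.

Let $\Theta_I$ say the following.

1. Something is both $B(h,i)$ and $H(q_0,i)$.
2. $B(h,i)$ enables the verb $g(h,i,j)$. Along it, $B(h,i)$ passes to $C(\mathrm{blank},h,i,j)$ and to $B(i,j)$, and every $C$-token and $H$-token passes to itself.
3. Let $\tau$ be an instruction which, in state $q$ and reading $a$, writes $a'$ and enters $q'$. Then $C(a,h,i,j)$ enables the verb $s(\tau,h,i,j)$. Along it:
   - $C(a,h,i,j)$ passes to $C(a',h,i,j)$;
   - $H(q,i)$ passes to $H(q',h)$ or $H(q',j)$, according as $\tau$ moves left or right;
   - every $C$-token with middle index other than $i$ passes to itself.
4. Nothing is an $H(q_f,i)$.

Replacing sentences by their definitions, we regard $\Theta_I$ as a subset of $\mathcal F$. We write $\Theta_N$ when $I=\{1,\dots,N\}$.

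**Lemma 6.1.** *For $N\geq3$, the set $\Theta_N$ is unsatisfiable if and only if $M$ accepts within $N-2$ cells.*

*Proof.* For a set $T$ of tokens, let $T\cdot v$ be the set of tokens to which members of $T$ pass along $v$. The *initial* sets are the pairs in item 1. A set is *reachable* if it comes from an initial set by steps $T\mapsto T\cdot v$, each with $v$ enabled by a member of $T$.

In any model, each reachable set is jointly satisfied by some element. So there is no model if a reachable set contains an accepting head. Otherwise the reachable sets themselves form a model, with these steps as edges and with membership interpreting the tokens.

A sequence of steps begins with $g$-steps, which build a blank tape of at most $N-2$ cells. The first $s$-step discards the $B$-token, after which no $g$-step is enabled. Each $s$-step either performs a move of $M$, or discards the $H$-token for good. An accepting head is therefore reachable just when $M$ accepts while executing instructions on at most $N-2$ cells. ∎

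These sets are uniform in $I$. Tag each private atom with the sentence it helps to define. Every atom then consists of a symbol, from a finite set depending on $M$, and an increasing tuple of at most six indices. An order-embedding $J\to I$ maps $\Theta_J$ into $\Theta_I$. Every member of $\Theta_I$ is obtained in this way from some $J$ with $|J|\leq6$.

**Theorem 6.2.** *A rich fragment which is not tame has no indirect calculus.*

*Proof.* Suppose it has one, in a language $\mathcal L$. Let $k\geq1$ bound the number of atoms in any sentence or rule, and put $n=6k$. Given $M$, consider truth-assignments to the $\mathcal L$-sentences whose atoms are those above, with indices in $\{1,\dots,N\}$.

Call such an assignment *admissible* if it respects negation, falsifies all absurdities, satisfies $\Theta_N$, and satisfies all instances of the rules. Call it *invariant* if the value of a sentence is unchanged by any order-preserving renaming of its indices. We claim:

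$$M\text{ does not accept}\iff\text{there is an admissible invariant assignment for }N=n.$$

Suppose $M$ does not accept. By Lemma 6.1, each $\Theta_N$ has a model. Truth in that model is an admissible assignment, because the rules are sound. Colour each $J\subseteq\{1,\dots,N\}$ with $|J|\leq n$ by the assignment to the sentences over $J$, transferred to $\{1,\dots,|J|\}$. The number of colours is independent of $N$. For large $N$, Ramsey's theorem [16] gives an $n$-element set on whose subsets the colour depends only on the size. Restricting to this set gives the required assignment.

Conversely, take an admissible invariant assignment for $n$, and let $N\geq n$. Evaluate a sentence over $\{1,\dots,N\}$ by moving its indices, in order, into $\{1,\dots,n\}$. By invariance, the choice of renaming does not matter. Each rule instance involves at most $n$ indices, so it is satisfied. Uniformity shows that $\Theta_N$ is satisfied. Negation is respected and absurdities are false. The new assignment is thus admissible.

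By induction on indirect derivations, an admissible assignment that satisfies the undischarged premises also satisfies the conclusion. Hence no absurdity is derivable from $\Theta_N$. By completeness, $\Theta_N$ is satisfiable. As $N$ was arbitrary, $M$ does not accept.

The right-hand side of the claim can be tested by a finite search, which uses only $M$ and the syntax of the fixed calculus. This decides the halting problem, a contradiction. ∎

## 7 Non-tame fragments: PSpace and ExpTime

Validity in every fragment is in ExpTime. Indeed, Lutz and Sattler [10] prove this bound for multimodal logic with complements of atomic relations, in which $[r]e\wedge[\bar r]e$ expresses $\forall e$. By Lemma 6.1, with $M$ and $N$ (in unary) as input, every rich non-tame fragment is PSpace-hard. It remains to separate the two cases.

**Lemma 7.1.** *If $\mathcal F$ is rich, but neither tame nor linear, its validity problem is ExpTime-hard.*

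*Proof.* Let $M$ also have universal states $q$. These have no instructions, but two successor states $q^1,q^2$, entered without reading, writing or moving. Acceptance by such alternating machines within a space bound given in unary is ExpTime-hard [4].

For $l=1,2$, let $u_l$ be the operation on token sets that keeps the $C$-tokens, turns $H(q,i)$ into $H(q^l,i)$ for universal $q$, and discards everything else. Define the *winning* sets inductively. A set $T$ is winning if it contains an accepting head; or if $T\cdot v$ is winning for some enabled $g$-verb or $s$-verb $v$; or if both $T\cdot u_1$ and $T\cdot u_2$ are winning. Sets with no head never win. As in Lemma 6.1, some initial set is winning just when $M$ accepts within $N-2$ cells.

*Case 1: $\mathcal F$ defines $P_+$.* Then it defines $p\wedge q\sqsubseteq o$, by

$$p\sqsubseteq\langle r\rangle1,\qquad q\sqsubseteq[r]q',\qquad\langle r\rangle q'\sqsubseteq o.$$

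For the converse direction of this definition, let $r$ be the identity on $p$, and let $q'=q$.

Keep items 1–3 of $\Theta_N$. Let everything enable $u_1$ and $u_2$, with tokens passing along them as just described. Take new nouns $w,w_1,w_2$, and add

$$H(q_f,i)\sqsubseteq w,\quad\langle v\rangle w\sqsubseteq w,\quad\langle u_l\rangle w\sqsubseteq w_l,\quad w_1\wedge w_2\sqsubseteq w,\quad B(h,i)\sqsubseteq\bar w,$$

where $v$ ranges over the $g$-verbs and $s$-verbs.

By induction, an element satisfying a winning set lies in $w$. So there is no model if an initial set wins. Otherwise, take the sets reachable from the initial ones, now allowing $u_l$-steps too. None of those containing a $B$-token wins. They form a model, with $w$ denoting the winning sets and $w_l=\langle u_l\rangle w$.

*Case 2: $\mathcal F$ defines $P_-$.* By Lemma 4.4 it defines a sentence (2). Add that sentence to $\Theta_N$. Whenever the operation $u_l$ sends a token $p$ to a token $q$, also add

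$$p\sqsubseteq[\bar z_1]\cdots[\bar z_j][\bar u_l]q,$$

which is definable by chaining instances of $P_-$.

By induction, no element of a model satisfies a winning set. Conversely, if no initial set wins, the non-winning sets form a model. Use the enabled $g$-steps and $s$-steps as before, and let each $\bar z_i$ be the identity. Let $\bar u_l$ lead from $T$ to $T\cdot u_l$ whenever the latter is not winning. ∎

**Lemma 7.2.** *The validity problem of every linear fragment is in PSpace.*

*Proof.* We decide satisfiability of $\Theta$. Condition (L3) implies (T1), so we may reduce the forms as in Section 3. Reduction preserves (L1). It also preserves (L2): a new universal disjunction with path in $-^*$ could only come from an open one with path in $-^*+^*$. Guess an alternative for each existential sentence. We may thus assume that $\Theta$ is reduced. Let $T$ be its set of subterms.

Call a term *straight* if no disjunction with two non-null sides can be reached from its root through $\wedge$, $\vee$ and $\langle\bar r\rangle$ alone. By (L2), bodies of boxes are straight, and so is $e$ whenever $\forall e\in\Theta$.

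Guess a set $G$ of pairs $(e,f)$, where $e$ is the body of a box of sign $+$ in $T$, and $f$ the body of a box of sign $-$. Also guess a partial function assigning to some $e\in T$ a set $Z_e\subseteq T$ of null terms. Call $\Lambda\subseteq T$ *good* if:

- it is saturated, and contains $e$ whenever $\forall e\in\Theta$;
- it contains $e$ or $f$ for each $(e,f)\in G$;
- $[r]e,[\bar r]f\in\Lambda$ implies $(e,f)\in G$;
- $\langle r\rangle e\in\Lambda$ implies that $Z_e$ is defined and contains every $f$ with $[r]f\in\Lambda$.

The *demands* of $\Lambda$ are the sets $\{e\}\cup\{f\mid[\bar r]f\in\Lambda\}$, for $\langle\bar r\rangle e\in\Lambda$. The *viable* sets form the largest family in which every member is included in a good set whose demands all belong to the family. Subsets of viable sets are viable.

*Claim.* $\Theta$ is satisfiable if and only if, for some guess, the following are viable: $\emptyset$; each $\{e\}$ with $\exists e\in\Theta$; and each $\{e\}\cup Z_e$ with $Z_e$ defined.

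If they are viable, the good sets with viable demands satisfy the hypotheses of Lemma 3.1, and yield a model of $\Theta$.

Conversely, take a model. For non-empty $X\subseteq A$, put $\Lambda_X=\{e\in T\mid X:e\}$. Let $G$ consist of the eligible pairs with $e\cup f=A$. For non-empty $e$, let $Z_e$ consist of the null terms in $T$ that meet $e$. By (L1) and Lemma 3.2, each $\Lambda_X$ is good. By Lemma 3.2(b) and (a), each of its demands is included in some $\Lambda_{\{y\}}$. So all subsets of the sets $\Lambda_X$ are viable. Taking $X=e$ gives $\{e\}\cup Z_e\subseteq\Lambda_X$. This proves the claim.

It remains to test a set $D$ for viability. Suppose first that its members are straight. Deleting the non-straight terms from a good set leaves it good, and only removes or shrinks demands. So we may ignore those terms.

On straight terms, goodness is a propositional Horn condition, once the variables for null terms are negated. For each disjunction has a null side, and boxes of sign $+$ and their bodies are null, whereas diamonds and boxes of sign $-$ are not. Hence, if $D$ has a good extension, it has one whose set of non-null members is least, and this is computable in polynomial time. Each of its demands consists of straight terms, and is included in a demand of any other good extension.

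It follows that $D$ fails to be viable just when, by repeatedly passing to a demand of this least extension, we can reach a set with no good extension. This is a reachability problem on sets of polynomial size, and so is in PSpace.

For general $D$, we need only try good extensions whose non-straight members lie above or at the components of members of $D$. In a demand of such an extension, any non-straight term has smaller modal depth than the deepest non-straight member of $D$. We may therefore try all these extensions recursively, to a depth bounded by the modal depth of $\Theta$. The guesses, too, can be enumerated in polynomial space. ∎

*Proof of Theorem 2.1.* Parts 1 and 2 follow from Theorems 3.5 and 5.2. Part 3 follows from Theorem 6.2, Lemmas 7.1 and 7.2, and the bounds noted at the start of this section. ∎

## 8 Relation to other work

**Syllogistic systems.** The fragment $\mathcal R^*$ is tame but not Horn, while $\mathcal R^\dagger$ and $\mathcal R^{*\dagger}$ are neither tame nor linear. Theorem 2.1 thus recovers their complexities, due to McAllester and Givan [11] and to Pratt-Hartmann and Moss [15]. The positive results of [15] use no auxiliary forms, and in that respect are sharper than ours for the fragments they treat.

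The idea of regaining completeness by adding forms is Pratt-Hartmann's [14]. It was used again by Kruckman and Moss [9], who ask for a general theory of which logics have syllogistic systems. The systems in those papers are complete for the enlarged language as well, which we do not claim. Kruckman and Moss also allow terms of unbounded depth, and Moss [13] uses individual variables. Both devices lie outside our notion of a calculus.

**Description and modal logics.** Schaefer's theorem [18] is the model for classifications of this kind. Meier and Schneider [12] classify fragments of $\mathcal{ALC}$ by the connectives and quantifiers permitted. Here the position of an operator within a sentence matters too, and verbs may be negated.

The use of one generic witness for a description comes from canonical models such as those of [15], and those of Baader, Brandt and Lutz for $\mathcal{EL}$ [2]. The latter authors show that range restrictions preserve tractability, whereas disjunction and value restrictions destroy it. Rudolph, Krötzsch and Hitzler [17] study the addition of *Every p rs every q*. Machine simulations like ours, and the appearance of PSpace among Horn description logics, are found in [8]. The doubling in Lemma 3.1 is the copying method of Gargov, Passy and Tinchev [6].

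**Constraint satisfaction.** Direct and indirect calculi are close relatives of Datalog and monotone SNP, as studied by Feder and Vardi [5]. Theorem 5.2 adapts their local-consistency method. The passage to invariant assignments goes back to Ramsey [16], and is used for infinite constraint systems by Klin, Kopczyński, Ochremiak and Toruńczyk [7].

## 9 Conclusions

For rich fragments given by frames, and with auxiliary forms allowed in proofs, the agreement between proof theory and complexity seen in [15] holds without exception.

| Forms | Calculus | Validity is complete for |
|---|---|---|
| tame, Horn | direct | PTime |
| tame, not Horn | indirect only | co-NPTime |
| not tame, linear | none | PSpace |
| not tame, not linear | none | ExpTime |

The four sentences of the introduction are $p\sqsubseteq\langle r\rangle\bar q$, $p\sqsubseteq\langle\bar r\rangle\bar q$, $P_-$ and $P_+$. They give one example of each row, in order.

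The calculi and upper bounds do not require richness, but the lower bounds do. We have not classified fragments that are not rich, or those whose forms repeat a letter. Nor have we determined when auxiliary forms can be avoided.
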